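# Beating Adaptive Greedy: A Randomized Policy for Monotone Adaptive Submodular Maximization under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive submodular maximization, a policy selects elements irrevocably and learns the state of an element only after selecting it. For adaptive monotone, adaptive submodular objectives under a matroid constraint, Golovin and Krause proved in 2011 that the greedy policy obtains $1/2$ of the value of an optimal policy. To our knowledge, no better guarantee was known at this generality, even for partition matroids. We show that $1/2$ can be beaten on every matroid. Given an oracle for expected marginal gains, the adaptive version of Residual Random Greedy obtains, in expectation, at least $0.50018$ of the optimum. It obtains at least $49/96>0.5104$ on base-orderable matroids, which include partition, laminar and transversal matroids. The policy makes $O(nr)$ queries for $n$ elements and rank $r$. States may be arbitrarily correlated, and pointwise submodularity is not needed. The proof couples two runs of the policy so that they rarely block each other, while using only information that the runs themselves observe.

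## 1 Introduction

Adaptive submodularity (Golovin & Krause, 2011a) models sequential decisions such as active learning, sensor placement and viral marketing, where each choice reveals information about later ones. Each element of a ground set $\mathcal N$ has a random state, and $\Phi$ denotes the vector of states. A policy $\pi$ selects a set $\mathcal N(\pi,\Phi)$ one element at a time, observing the state of each selected element. Given a family $\mathcal I$ of feasible sets, the problem is

$$\max\{f_{\rm avg}(\pi):\ \mathcal N(\pi,\phi)\in\mathcal I\text{ for every realization }\phi\},\qquad f_{\rm avg}(\pi)=\mathbb E[f(\mathcal N(\pi,\Phi),\Phi)].\tag{1}$$

Suppose that $f$ is adaptive monotone and adaptive submodular. Under a cardinality constraint, the greedy policy has the optimal ratio $1-1/e$. Under a $k$-system constraint it has ratio $1/(k+1)$, which is $1/2$ for a matroid (Golovin & Krause, 2011b). Han et al. (2021) used randomization to handle non-monotone objectives over $k$-systems, but in the monotone case their policy only recovers the greedy ratio. This leaves a basic question: **can any efficient policy beat $1/2$ under a matroid constraint?**

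Without adaptivity the answer is yes, but the known methods meet two obstacles here. First, continuous greedy, local search and similar algorithms examine solutions that they later discard, whereas a policy must keep everything it observes. Second, the known analyses of random-order greedy evaluate arbitrary subsets of an optimal solution. A subset of a policy's selections need not be the output of any policy, because the omitted elements may have supplied the information used to choose the others.

We answer the question affirmatively. For non-negative, adaptive monotone, adaptive submodular objectives, our contributions are as follows.

- For **every matroid**, a randomized policy that we call AdaptResidualGreedy has expected value at least $0.50018$ times that of an optimal policy (Theorem 1). It makes $O(nr)$ marginal-gain and independence queries, as greedy does. It never samples from the prior or queries a hypothetical observation.
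- For **base-orderable matroids**, the same policy has ratio at least $49/96$ (Theorem 2). When each part of a partition matroid has capacity one, the policy also works online, with the parts arriving in uniformly random order.
- The main tool is a **coupling of two runs** of the policy (Section 5). Each run has the correct distribution, the pair is generated by a single policy, and the union of the runs is nearly independent in the matroid.

The improvement for general matroids is numerically small, and we do not determine the optimal ratio. What it establishes is that $1/2$ is not the limit. All proofs appear in the appendices.

## 2 Related Work

**Non-Adaptive Algorithms:** Greedy has ratio $1/2$ for monotone submodular maximization over a matroid (Fisher et al., 1978). Continuous greedy (Calinescu et al., 2011) and non-oblivious local search (Filmus & Ward, 2014) attain $1-1/e$, which is optimal with polynomially many value queries (Nemhauser & Wolsey, 1978).

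Our policy is the direct adaptive version of Residual Random Greedy, due to Buchbinder et al. (2014). Buchbinder, Feldman and Garg (2019) showed that this algorithm has ratio $1/2$ for monotone functions, and that it does better when two feasible solutions jointly have a large value. They combined it with a splitting step to obtain ratio $0.5008$. That step builds two partial solutions and keeps only one, so a policy cannot perform it. Our Lemmas 3 and 4 are adaptive counterparts of their bounds.

On partition matroids with unit capacities, Residual Random Greedy is greedy in random order. Korula et al. (2018) proved a ratio of $0.5052$ for the special case of submodular welfare. Buchbinder, Feldman, Filmus and Garg (2020) proved $0.5096$ for all such matroids, together with an upper bound of $0.576$ for the algorithm. We take from these works the idea that symmetry between early and late parts supplies a second good completion of the current solution. Our contribution is to make this idea work for policies, and for matroids that have no parts.

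**Adaptive Algorithms:** Asadpour and Nazerzadeh (2016) obtain $1-1/e$ over a matroid when the elements are independent random variables and the utility is a monotone submodular function of their realized values. Adaptive submodularity is more general and permits correlated states. Tang (2021a) gives linear-time policies, including one for partition matroids under a stronger assumption. Non-monotone objectives are treated by Gotovos et al. (2015) for cardinality constraints, and by Han et al. (2021) and Tang (2021b) for $k$-systems. We use the concatenation of policies from Golovin and Krause (2011a). Like Han et al., we charge the elements of an optimal policy by their conditional marginal gains.

**Table 1.** Guarantees for monotone objectives, as fractions of the optimum.

| Source | Constraint | Ratio | Adaptive? |
|---|---|---|---|
| Calinescu et al. (2011) | matroid | $1-1/e$ | no |
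| Buchbinder et al. (2020) | unit-capacity partition matroid, random order | $0.5096$ | no |
| Asadpour & Nazerzadeh (2016) | matroid | $1-1/e$ | independent model only |
| Golovin & Krause (2011b); Han et al. (2021) | matroid | $1/2$ | yes |
| Theorem 1 | matroid | $0.50018$ | yes |
| Theorem 2 | base-orderable matroid | $49/96$ | yes |

## 3 Preliminaries and Notations

### 3.1 Matroids

Let $\mathcal M=(\mathcal N,\mathcal I)$ be a matroid with $n$ elements, rank function $\operatorname{rk}$, and rank $r$. Write $\operatorname{rk}(T\mid S)=\operatorname{rk}(T\cup S)-\operatorname{rk}(S)$. For $S\in\mathcal I$, a set $X$ is independent in the contraction $\mathcal M/S$ if $X\cap S=\emptyset$ and $X\cup S\in\mathcal I$. For every such $X$ and every set $T$,

$$|X\cap\operatorname{span}(T\cup S)|\le\operatorname{rk}(T\mid S),\qquad \operatorname{rk}(T\mid S+x)=\operatorname{rk}(T\mid S)-\mathbf 1\{x\in\operatorname{span}(T\cup S)\}\quad(x\in X).\tag{2}$$

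Given non-negative weights $w$ on $T$, let $\rho(T,w\mid S)$ be the maximum weight of a subset of $T$ that is independent in $\mathcal M/S$. The matroid greedy algorithm gives

$$\rho(T,w\mid S)=\int_0^\infty\operatorname{rk}(\{u\in T:w(u)\ge\theta\}\mid S)\,d\theta.\tag{3}$$

**Definition 1.** A matroid is *base-orderable* if any two bases $X,Y$ admit a bijection $\sigma:Y\to X$ such that $X-\sigma(y)+y$ and $Y-y+\sigma(y)$ are bases for all $y\in Y$.

Such a bijection fixes $X\cap Y$ pointwise, so base-orderability is preserved by contraction. All gammoids are base-orderable, including partition, laminar and transversal matroids (see Schrijver, 2003, Chapter 42).

### 3.2 Adaptive Setting

Let $Z$ be a finite set of states, let $\Phi\in Z^{\mathcal N}$ have an arbitrary distribution, and let $f:2^{\mathcal N}\times Z^{\mathcal N}\to\mathbb R_{\ge0}$. A partial realization $\psi$ assigns states to a set $\operatorname{dom}(\psi)$. We consider only partial realizations of positive probability, and write $\Phi\sim\psi$ when $\Phi$ agrees with $\psi$. The expected marginal gain of $u$ is

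$$\Delta(u\mid\psi)=\mathbb E[f(\operatorname{dom}(\psi)+u,\Phi)-f(\operatorname{dom}(\psi),\Phi)\mid\Phi\sim\psi].$$

**Definition 2.** The function $f$ is *adaptive monotone* if $\Delta(u\mid\psi)\ge0$ for all $u$ and $\psi$. It is *adaptive submodular* if $\Delta(u\mid\psi)\ge\Delta(u\mid\psi')$ whenever $\psi\subseteq\psi'$ and $u\notin\operatorname{dom}(\psi')$.

We assume both properties throughout. We also assume exact oracles for $\Delta$ and for membership in $\mathcal I$.

For a set $S$, abbreviate the random variable $\Delta(u\mid\Phi|_S)$ to $\Delta(u\mid S)$. It is zero for $u\in S$. For every realization,

$$S\subseteq S'\quad\Longrightarrow\quad\Delta(u\mid S)\ge\Delta(u\mid S')\ge0.\tag{4}$$

For a random set $S$, put $h(S)=\mathbb E[f(S,\Phi)]$. Let $O$ be the sequence selected by an optimal policy $\pi_{\rm opt}$, which we may take to be deterministic. For an entry $q$ of a sequence $Q$, let $Q^{<q}$ be the set of entries before it.

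A policy's random seed is independent of $\Phi$. Policies used only in the analysis may violate the constraint or select an element twice.

**Lemma 1.** *If a policy selects a set $P$ and then a sequence $Q$, then*
$$\mathbb E\sum_{q\in Q}\Delta(q\mid P\cup Q^{<q})=h(P\cup Q)-h(P).$$
*In particular, $h(P\cup Q)\ge h(P)$.*

## 4 A Randomized Policy for a Matroid Constraint

At each step, AdaptResidualGreedy computes the completion of its current set with the largest total marginal gain. It then selects just one random element of that completion.

> **Algorithm 1: AdaptResidualGreedy**
>
> **Initialize:** $S\leftarrow\emptyset$.
> 1. **Repeat** $r$ times:
> 2. &emsp;Query $\Delta(u\mid S)$ for every $u\notin S$.
> 3. &emsp;Compute a maximum-weight base $M(S)$ of $\mathcal M/S$ for these weights by the matroid greedy algorithm, breaking ties by a fixed order.
> 4. &emsp;Select a uniformly random $u\in M(S)$, observe $\Phi(u)$, and set $S\leftarrow S+u$.
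> 5. **Return** $S$.

Denote this policy by $\pi_{\mathcal A}$, its selections by $a_1,\dots,a_r$, and its prefixes by $A_i=\{a_1,\dots,a_i\}$. Define

$$G_i=h(A_i)-h(\emptyset),\qquad g_i=G_{i+1}-G_i=\frac1{r-i}\,\mathbb E\sum_{u\in M(A_i)}\Delta(u\mid A_i).$$

The last equality follows from Lemma 1.

We make two normalizations. First, we scale $f$ so that $h(O)-h(\emptyset)=1$; if this difference is zero, every policy is optimal. Since $h(\emptyset)\ge0$, a bound $G_r\ge c$ with $c\le1$ then gives ratio $c$.

Second, we assume that $r$ is a positive multiple of $64$. To arrange this, add coloops that have a constant state and do not affect $f$. This changes neither the optimum nor the distribution of the original elements selected, and it preserves base-orderability.

We measure the value still available to the policy by comparing it with other policies.

**Definition 3.** A *companion of order $k$ at time $\ell$* is a sequence $Q$ formed by concatenating $k$ sequences $Q^1,\dots,Q^k$, each without repetitions. It is selected by a policy that may use the first $\ell$ steps of $\pi_{\mathcal A}$, its own observations, and fresh randomness. For $i\ge\ell$, give each entry $q$ the weight $w_i(q)=\Delta(q\mid A_i\cup Q^{<q})$. The *potential* of the companion is
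$$\Lambda_i=\mathbb E\sum_{j=1}^k\rho(Q^j,w_i\mid A_i).$$

A step of the policy lowers the potential in two ways: it blocks entries in the matroid, and it reduces their weights. The next lemma bounds both effects.

**Lemma 2.** *For a companion of order $k$ at time $\ell$ and every $\ell\le i<r$,*
$$\Lambda_i\le k(r-i)g_i,\qquad \Lambda_{i+1}\ge\Bigl(1-\frac1{r-i}\Bigr)\Lambda_i-g_i.$$

The sequence $O$ is a companion of order one at time zero. Write $\Psi_i$ for its potential, so that $\Psi_0=1$ and $\Psi_r=0$. Applying Lemma 2 to $O$ already gives ratio $1/2$.

**Lemma 3.** *For every $i$, we have $\Psi_i\ge1-2G_i$ and $G_r\ge G_i+\Psi_i/2$. If $t=i/r\le1/2$, then $G_i\ge t-t^2/2$.*

To do better, it suffices to find a companion of order two whose potential exceeds $\Psi_\ell$. Such a companion keeps the gains from vanishing near the end of the run.

**Lemma 4.** *Let a companion of order two at time $\ell$ have potential $\Lambda_\ell$. Let $\lambda=d/(r-\ell)$ for an integer $2\le d<r-\ell$. Then*
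$$G_r\ge G_\ell+\Bigl(\frac12-\frac\lambda3-\frac{\lambda^2}6\Bigr)\Psi_\ell+\frac\lambda3\Lambda_\ell.$$

## 5 Coupling Two Runs of the Policy

Our companion will be a second run $B$ of the policy, followed by $O$. The second run exists only in the analysis.

The intuition is easiest to see for a partition matroid. If the first run gains only $1/2$, it spends its value reducing the marginal gains of optimal elements in parts it has not yet visited. A second run that starts with the other half of the parts then reduces the marginal gains of optimal elements in the first half. The first run left that value uncollected, so the second run is a useful alternative completion.

In a general matroid, there is no fixed set of parts to divide between the runs. Two independent runs may block each other too often. We also cannot coordinate them through $O$, since this would leak unobserved states and invalidate Lemma 1. We instead coordinate them through their own bases, using a form of Brualdi's (1969) exchange lemma.

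**Lemma 5.** *Let $X\subseteq X'$ and $Y\subseteq Y'$, where $X,Y$ are independent in a matroid and $|X'|=|Y'|$. There is a bijection $\sigma:Y'\to X'$ such that $y\notin\operatorname{span}(X\setminus\{\sigma(y)\})$ for every $y\in Y$.*

### 5.1 The Construction

Fix a realization. A *run* of length $i$ is a sequence $a_1,\dots,a_i$ in which each $a_{t+1}$ belongs to $M(A_t)$. The first $i$ selections of $\pi_{\mathcal A}$ are uniformly distributed over these runs.

Consider runs $a_1,\dots,a_i$ and $b_1,\dots,b_j$ with $i+j\le r$, and write $B_j=\{b_1,\dots,b_j\}$. By induction on $i+j$, we define when this pair is *compatible*. To each compatible pair we attach sets
$$X_{i,j}\subseteq M(A_i),\qquad L_{i,j}\subseteq Y_{i,j}\subseteq M(B_j),$$
and bijections $\sigma_{i,j}:Y_{i,j}\to X_{i,j}$ and $\tau_{i,j}:X_{i,j}\to Y_{i,j}$. The sets $X_{i,j}$ and $Y_{i,j}$ hold the permitted next selections of the two runs.

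**Definition 4.** A pair is compatible if $i=0$ or $j=0$. Otherwise, it is compatible if both pairs obtained by deleting $a_i$ or $b_j$ are compatible and $\sigma_{i-1,j-1}(b_j)\ne a_i$.

Set $X_{i,0}=M(A_i)$ and $Y_{0,j}=L_{0,j}=M(B_j)$. For compatible extensions, set
$$\begin{aligned}
X_{i,j+1}&=X_{i,j}\setminus\{\sigma_{i,j}(b_{j+1})\},\\
Y_{i+1,j}&=Y_{i,j}\setminus\{\sigma_{i,j}^{-1}(a_{i+1})\},\\
L_{i+1,j}&=L_{i,j}\setminus\{\sigma_{i,j}^{-1}(a_{i+1}),\ \tau_{i,j}(a_{i+1})\}.
\end{aligned}$$

Call $b_t$ *live at time $i$* if $b_t\in L_{i,t-1}$. Let $K_{i,j}$ be the union of $A_i$ and the elements of $B_j$ that are live at time $i$. Choose the two bijections, by a fixed rule, so that
$$\begin{aligned}
b&\notin\operatorname{span}\bigl(K_{i,j}\cup(X_{i,j}\setminus\{\sigma_{i,j}(b)\})\bigr)&&\text{for all }b\in L_{i,j},\\
a&\notin\operatorname{span}\bigl(K_{i,j}\cup(L_{i,j}\setminus\{\tau_{i,j}(a)\})\bigr)&&\text{for all }a\in X_{i,j}.
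\end{aligned}\tag{5}$$

**Lemma 6.** *The construction is well defined, and every compatible pair has the following properties.*

1. *$|X_{i,j}|=|Y_{i,j}|=r-i-j$. The compatible one-element extensions of the first run are exactly those by $X_{i,j}$. Those of the second run are exactly those by $Y_{i,j}$.*
2. *$K_{i,j}$ is independent, and the elements live at time $i$ lie outside $A_i$. Both $X_{i,j}$ and $L_{i,j}$ are independent in $\mathcal M/K_{i,j}$.*
3. *If $\mathcal M$ is base-orderable, the bijections can be chosen so that every selected element of the second run is always live.*

Fix positive integers $\ell,m$ with $\ell+m\le r$. After $\ell$ steps of $\pi_{\mathcal A}$, generate the second run as follows: for $j=0,\dots,m-1$, select $b_{j+1}$ uniformly from $Y_{\ell,j}$. Write $A=A_\ell$ and $B=B_m$.

This is a policy, because $Y_{\ell,j}$ depends only on the two prefixes and their observed states. In particular, $M(B_j)$ is computed from the states of $B_j$ alone.

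### 5.2 Properties of the Coupling

Let $c(T)=\operatorname{rk}(T)-\operatorname{rk}(T\mid A)$ be the rank that $T$ loses when $A$ is contracted. Put $p=\ell/(r-m)$. For a general matroid we require $p<1$ and set $\gamma=(1-p)\ln\frac1{1-p}$. For a base-orderable matroid we allow $p\le1$ and set $\gamma=p$.

**Lemma 7.** *Conditioned on $\Phi$, the sequence $B$ is distributed as the first $m$ selections of $\pi_{\mathcal A}$. Moreover, every set $T$ determined by $\Phi$ and the sequence $B$ satisfies*
$$\mathbb E[c(T)\mid\Phi,B]\le p\operatorname{rk}(T)-\gamma|T\cap B|.$$

For $T\subseteq B$, the lost fraction is at most $p-\gamma$, which is $O(p^2)$ for small $p$. The reason is that an element must first cease to be live before it can contribute to the loss. Independent runs would give only a first-order bound.

Marginal gains may have very different scales, so we apply Lemma 7 at each scale separately. For $\theta>0$, define
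$$B^\theta=\{b\in B:\Delta(b\mid B^{<b})\ge\theta\},\qquad O^\theta=\{o\in O:\Delta(o\mid B\cup O^{<o})\ge\theta\}.$$
Selections of gain below $\theta$ play no part in blocking $O^\theta$.

**Lemma 8.** *For every $\theta>0$, we have $\operatorname{rk}(O^\theta\mid B^\theta)=\operatorname{rk}(O^\theta\mid B)$.*

Combining the last two lemmas bounds the potential of our companion.

**Lemma 9.** *The sequence $B$ followed by $O$ is a companion of order two at time $\ell$, and its potential satisfies*
$$\Lambda_\ell\ge1-G_\ell-p\Psi_m-2(p-\gamma)G_m.$$

## 6 The Approximation Ratio of AdaptResidualGreedy

We now substitute Lemma 9 into Lemma 4 and use the bounds of Lemma 3. For general matroids, we take $\ell=r/8$ and $m=r/2$.

**Theorem 1.** *Let $f$ be non-negative, adaptive monotone and adaptive submodular, and let $\mathcal M$ be any matroid. AdaptResidualGreedy makes $O(nr)$ marginal-gain and independence queries and satisfies*
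$$f_{\rm avg}(\pi_{\mathcal A})\ge0.50018\,f_{\rm avg}(\pi_{\rm opt}).$$

For base-orderable matroids the two runs never block each other, so we can take $\ell=m=r/2$.

**Theorem 2.** *Under the assumptions of Theorem 1, if $\mathcal M$ is base-orderable, then*
$$f_{\rm avg}(\pi_{\mathcal A})\ge\frac{49}{96}\,f_{\rm avg}(\pi_{\rm opt}).$$

**Discussion of Theorem 2:** On a partition matroid with unit capacities, the policy visits the parts in random order and takes a best element of each. It therefore needs only $O(n)$ queries and works online under random arrivals. With a single possible realization, Theorem 2 gives $49/96$ for random-order greedy, and in particular for online submodular welfare. This slightly improves the $0.5096$ bound of Buchbinder et al. (2020). In the same special case, Theorem 1 shows that ordinary Residual Random Greedy beats $1/2$ on every matroid.

**Remark:** Randomization is necessary for policies that access $f$ only through marginal gains at their current observation. Take two parts, each with two elements and capacity one, and let every singleton have value one. Suppose a deterministic policy first selects $a$, and let $b$ be the other element of that part. For
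$$f(S)=\mathbf 1\{b\in S\}+\mathbf 1\{S\setminus\{b\}\ne\emptyset\},$$
the policy obtains one, while the optimum is two.

## 7 Conclusion

A simple randomized policy beats the greedy ratio for adaptive monotone, adaptive submodular maximization over every matroid, with the same order of query complexity. Its analysis relies on a coupling that keeps two runs nearly disjoint in rank without revealing unobserved states. We leave open the optimal ratio, and whether the greedy ratio can be beaten adaptively for intersections of several matroids.

## A Missing Proofs from Sections 3 and 4

### A.1 Proof of Lemma 1

Fix the policy's seed and a history with observed partial realization $\psi$. Given the seed, this history occurs exactly when $\Phi\sim\psi$. The next selection $q$, if there is one, is determined by the history. Its conditional expected increment is therefore $\Delta(q\mid\psi)$. Summing over the selections after $P$ proves the identity, and adaptive monotonicity gives the inequality. ∎

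### A.2 Proof of Lemma 2

By (4), $w_i(q)\le\Delta(q\mid A_i)$. Each $\rho(Q^j,w_i\mid A_i)$ is thus at most the weight of $M(A_i)$. This proves the first inequality.

For the second, condition on $\Phi$, $Q$ and the first $i$ selections. Since $i\ge\ell$, the element $a_{i+1}$ is still uniform on $M(A_i)$. By (2), every set $T$ fixed by this conditioning satisfies
$$\mathbb E[\operatorname{rk}(T\mid A_{i+1})]\ge\Bigl(1-\frac1{r-i}\Bigr)\operatorname{rk}(T\mid A_i).$$
Apply this to the level sets of $w_i$ and use (3). We obtain
$$\mathbb E\sum_j\rho(Q^j,w_i\mid A_{i+1})\ge\Bigl(1-\frac1{r-i}\Bigr)\Lambda_i.$$

We have $w_{i+1}\le w_i$ pointwise. Replacing $w_i$ by $w_{i+1}$ therefore lowers the sum of weighted ranks by at most $\sum_q(w_i(q)-w_{i+1}(q))$.

A single policy can select $A_i$ and then $Q$, or $A_{i+1}$ and then $Q$. Lemma 1 gives
$$\begin{aligned}
\mathbb E\sum_q(w_i(q)-w_{i+1}(q))
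&=[h(A_i\cup Q)-h(A_i)]-[h(A_{i+1}\cup Q)-h(A_{i+1})]\\
&=g_i-[h(A_{i+1}\cup Q)-h(A_i\cup Q)].
\end{aligned}$$
The last bracket is non-negative by Lemma 1, since a policy can also select $A_i$, then $Q$, and then $a_{i+1}$. This proves the second inequality. ∎

### A.3 Proof of Lemma 3

Lemma 2 with $k=1$ gives $\Psi_{i+1}\ge\Psi_i-2g_i$. Thus $\Psi_i+2G_i$ is non-decreasing. It equals $1$ at $i=0$ and $2G_r$ at $i=r$, which proves the first two claims.

Also, $g_i\ge\Psi_i/(r-i)\ge(1-2G_i)/(r-i)$. Hence
$$1-2G_{i+1}\le\Bigl(1-\frac2{r-i}\Bigr)(1-2G_i).$$
For $i\le r-2$, the first factor lies between $0$ and $\bigl(\frac{r-i-1}{r-i}\bigr)^2$. Induction gives $1-2G_i\le(1-i/r)^2$ for $i\le r/2$. ∎

### A.4 Proof of Lemma 4

Put $\nu=r-\ell$ and $z_t=g_{r-t}$ for $1\le t\le\nu$. For $\ell\le i\le r-2$, Lemma 2 gives
$$\frac{\Lambda_{i+1}}{r-i-1}\ge\frac{\Lambda_i}{r-i}-\frac{g_i}{r-i-1},$$
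and the same holds for $\Psi$. Iterating and using the first inequality of Lemma 2, we get
$$2z_t+\sum_{u=t+1}^{\nu}\frac{z_u}{u-1}\ge\frac{\Lambda_\ell}{\nu},\qquad
z_t+\sum_{u=t+1}^{\nu}\frac{z_u}{u-1}\ge\frac{\Psi_\ell}{\nu}.\tag{6}$$

Define
$$s_t=\frac t3\quad(0\le t\le d),\qquad s_t=\frac t2-\frac{d(d-1)}{6(t-1)}\quad(d\le t\le\nu).$$
The formulas agree at $t=d$, and $s_t$ is increasing. For each $t$, multiply one inequality in (6) by $s_t-s_{t-1}$, using the first for $t\le d$ and the second for $t>d$. Add the results.

The coefficient of $z_1$ is $2/3$. For $2\le t\le d$, the coefficient of $z_t$ is $2/3+s_{t-1}/(t-1)=1$. For $t>d$, it is
$$s_t-s_{t-1}+\frac{s_{t-1}}{t-1}=s_t-\frac{t-2}{t-1}s_{t-1}=1.$$
Since all $z_t$ are non-negative,
$$G_r-G_\ell=\sum_tz_t\ge\frac{s_d}{\nu}\Lambda_\ell+\frac{s_\nu-s_d}{\nu}\Psi_\ell.$$
Finally, $s_d/\nu=\lambda/3$. Because $(d-1)/(\nu-1)\le d/\nu$, we also have $s_\nu/\nu\ge1/2-\lambda^2/6$. ∎

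## B Missing Proofs from Section 5

### B.1 Proof of Lemma 5

For $y\in Y\cap\operatorname{span}(X)$, let $C(y)$ be the unique minimal subset of $X$ that spans $y$. Deleting any element of $C(y)$ from $X$ leaves $y$ unspanned. For every other $y\in Y'$, put $C(y)=X'$.

We check Hall's condition for $U\subseteq Y'$. If $U\subseteq Y\cap\operatorname{span}(X)$, then $U$ is independent and is spanned by $\bigcup_{y\in U}C(y)$. This union therefore has at least $|U|$ elements. Otherwise the union is $X'$, which also has at least $|U|$ elements. A system of distinct representatives gives the required bijection. ∎

### B.2 Proof of Lemma 6

We use induction on $i+j$.

**The permitted selections.** We first show that a compatible pair satisfies $a_i\in X_{i-1,j}$ when $i\ge1$, and $b_j\in Y_{i,j-1}$ when $j\ge1$. This is immediate if one run is empty.

Otherwise, compatibility of the two shorter pairs gives $a_i\in X_{i-1,j-1}$ and $b_j\in Y_{i-1,j-1}$. The condition $\sigma_{i-1,j-1}(b_j)\ne a_i$ is therefore meaningful. It is equivalent to each of $a_i\in X_{i-1,j}$ and $b_j\in Y_{i,j-1}$.

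It follows that the updates are defined. Each update of $X$ or $Y$ deletes exactly one element, so both sets have size $r-i-j$.

Conversely, suppose that $a\in X_{i,j}$. Then $a\in X_{i,j'}$ for all $j'\le j$. Induction on $j'$ shows that appending $a$ is compatible with each prefix $B_{j'}$. The argument for $b\in Y_{i,j}$ is symmetric. This proves property 1.

**Independence of $X_{i,j}$.** For $j=0$, we have $K_{i,0}=A_i$ and $X_{i,0}=M(A_i)$, as required. Now let $j\ge1$.

If $b_j$ is not live at time $i$, then $K_{i,j}=K_{i,j-1}$ and $X_{i,j}\subseteq X_{i,j-1}$, so independence is preserved. If it is live, then $K_{i,j}=K_{i,j-1}+b_j$, and (5) gives
$$b_j\notin\operatorname{span}(K_{i,j-1}\cup X_{i,j}).$$
Thus $K_{i,j}$ is independent, $b_j\notin A_i$, and $X_{i,j}$ is independent in $\mathcal M/K_{i,j}$.

**Independence of $L_{i,j}$.** For $i=0$, we have $K_{0,j}=B_j$ and $L_{0,j}=M(B_j)$. Now let $i\ge1$. By induction and (5), $K_{i-1,j}+a_i$ is independent, and $L_{i,j}$ is independent in $\mathcal M/(K_{i-1,j}+a_i)$.

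An element that is live at time $i$ was also live at time $i-1$. Hence $K_{i,j}\subseteq K_{i-1,j}+a_i$, and $L_{i,j}$ is independent in $\mathcal M/K_{i,j}$. This proves property 2.

**The bijections.** Apply Lemma 5 in $\mathcal M/K_{i,j}$ to the inclusions $X_{i,j}\subseteq X_{i,j}$ and $L_{i,j}\subseteq Y_{i,j}$, once in each direction. This yields bijections satisfying (5).

If $\mathcal M$ is base-orderable, we maintain $L_{i,j}=Y_{i,j}$. All selected elements are then live, and $|K_{i,j}|=i+j$. Both $X_{i,j}$ and $Y_{i,j}$ are therefore bases of $\mathcal M/K_{i,j}$. Choose $\sigma_{i,j}$ as in Definition 1 and put $\tau_{i,j}=\sigma_{i,j}^{-1}$. These choices satisfy (5) and preserve the equality $L=Y$, which proves property 3. ∎

### B.3 Proof of Lemma 7

Fix $\Phi$. By Lemma 6, every first run of length $\ell$ has exactly $\prod_{j<m}(r-\ell-j)$ compatible second runs of length $m$. Our policy therefore produces a uniformly random compatible pair.

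Likewise, every second run has exactly $\prod_{i<\ell}(r-m-i)$ compatible first runs. Hence $B$ is uniform over all runs of length $m$, which proves the first claim.

Now condition also on the sequence $B$, and put $\nu=r-m$. The compatible first runs form a tree with branching factor $\nu-i$ at depth $i$. Thus, given its first $i$ selections, the first run chooses $a_{i+1}$ uniformly from $X_{i,m}$.

Let $D_i$ be the set of elements of $B$ that are live at time $i$. By compatibility, a live element $b_{j+1}$ ceases to be live at the next step only if $\tau_{i,j}(a_{i+1})=b_{j+1}$. At most one of the $\nu-i$ choices has this property. Since $D_0=B$, every $b\in B$ satisfies
$$\Pr[b\in D_i]\ge\prod_{t<i}\Bigl(1-\frac1{\nu-t}\Bigr)=\frac{\nu-i}{\nu}.\tag{7}$$

By Lemma 6, the sets $D_i$ and $X_{i,m}$ are disjoint, and their union is independent in $\mathcal M/A_i$. By (2), at most $\operatorname{rk}(T\mid A_i)-|T\cap D_i|$ elements of $X_{i,m}$ lie in $\operatorname{span}(T\cup A_i)$. Writing $y_i=\mathbb E[\operatorname{rk}(T\mid A_i)]$, we obtain
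$$y_{i+1}\ge y_i-\frac{y_i-\mathbb E|T\cap D_i|}{\nu-i}.\tag{8}$$

Put $\beta=|T\cap B|$. For a general matroid we have $\ell<\nu$, and (7) and (8) give
$$\frac{y_{i+1}}{\nu-i-1}\ge\frac{y_i}{\nu-i}+\frac{\beta}{\nu(\nu-i-1)}.$$
Summing over $i<\ell$ yields
$$y_\ell\ge(1-p)\Bigl(y_0+\beta\sum_{u=\nu-\ell}^{\nu-1}\frac1u\Bigr)
\ge(1-p)y_0+\beta(1-p)\ln\frac1{1-p}.$$

For a base-orderable matroid, $D_i=B$ throughout. Then (8) gives $y_\ell-\beta\ge(1-p)(y_0-\beta)$, including when $p=1$.

In both cases $y_0-y_\ell\le py_0-\gamma\beta$. Since $y_0=\operatorname{rk}(T)$, the lemma follows. ∎

### B.4 Proof of Lemma 8

Suppose that $b_{j+1}\notin B^\theta$, and put $H=\{u:\Delta(u\mid B_j)\ge\theta\}$. In $\mathcal M/B_j$, the elements of the maximum-weight base $M(B_j)$ with weight at least $\theta$ span $H$. The element $b_{j+1}$ belongs to this base and has smaller weight. Hence
$$b_{j+1}\notin\operatorname{span}(B_j\cup H).$$

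By (4), both $O^\theta$ and $B^\theta\setminus B_j$ are contained in $H$. Therefore $b_{j+1}\notin\operatorname{span}(B_j\cup B^\theta\cup O^\theta)$.

Add the elements of $B\setminus B^\theta$ to $B^\theta\cup O^\theta$ in their order of selection. Each addition raises the rank by one, so
$$\operatorname{rk}(B\cup O^\theta)=\operatorname{rk}(B^\theta\cup O^\theta)+|B\setminus B^\theta|.$$
Subtracting $|B|$ proves the lemma. ∎

### B.5 Proof of Lemma 9

The policy generating $B$ uses only the first $\ell$ steps of $\pi_{\mathcal A}$, its own observations, and fresh randomness. We then execute $\pi_{\rm opt}$ from scratch. This defines a companion of order two, whose weights at time $\ell$ are
$$w_\ell(b)=\Delta(b\mid A\cup B^{<b}),\qquad w_\ell(o)=\Delta(o\mid A\cup B\cup O^{<o}).$$

By Lemma 1, its expected total weight is
$$h(A\cup B\cup O)-h(A)\ge h(O)-h(A)=1-G_\ell.\tag{9}$$
The inequality holds because the same union can be selected by executing $\pi_{\rm opt}$ first.

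It remains to bound the weight lost by contracting $A$. The function $c(T)=\operatorname{rk}(A)-\operatorname{rk}(A\mid T)$ is non-decreasing in $T$. For independent $T$, it equals $|T|-\operatorname{rk}(T\mid A)$.

Both $B$ and $O$ are independent. By (4), their level sets for $w_\ell$ at level $\theta$ are contained in $B^\theta$ and $O^\theta$, respectively. Equations (3) and (9) therefore give
$$\Lambda_\ell\ge1-G_\ell-\int_0^\infty\mathbb E\bigl[c(B^\theta)+c(B^\theta\cup O^\theta)\bigr]\,d\theta.\tag{10}$$

The sets $B^\theta$ and $O^\theta$ are determined by $\Phi$ and the sequence $B$. Lemmas 7 and 8 imply
$$\begin{aligned}
\mathbb E[c(B^\theta)\mid\Phi,B]&\le(p-\gamma)|B^\theta|,\\
\mathbb E[c(B^\theta\cup O^\theta)\mid\Phi,B]&\le(p-\gamma)|B^\theta|+p\operatorname{rk}(O^\theta\mid B).
\end{aligned}$$

Finally, given $\Phi$, the sequence $B$ is distributed as the first $m$ selections of $\pi_{\mathcal A}$. Consequently,
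$$\int_0^\infty\mathbb E|B^\theta|\,d\theta=G_m,\qquad
\int_0^\infty\mathbb E[\operatorname{rk}(O^\theta\mid B)]\,d\theta=\Psi_m.$$
Substituting into (10) proves the lemma. ∎

## C Missing Proofs from Section 6

### C.1 Proof of Theorem 1

Take $\ell=r/8$ and $m=r/2$. Then $p=1/4$ and $\gamma=\frac34\ln\frac43$. Lemma 3 gives $\Psi_m\le2(G_r-G_m)$ and $G_m\ge3/8$. Hence
$$p\Psi_m+2(p-\gamma)G_m\le2pG_r-2\gamma G_m\le\frac{G_r}2-\frac{3\gamma}4.$$
By Lemma 9,
$$\Lambda_\ell\ge1-G_\ell-\frac{G_r}2+\frac{3\gamma}4.$$

Apply Lemma 4 with $d=r/32$, so that $\lambda=1/28$. Using $\Psi_\ell\ge1-2G_\ell$, we get
$$G_r\ge G_\ell+\frac{2295}{4704}(1-2G_\ell)+\frac1{84}\Bigl(1-G_\ell-\frac{G_r}2+\frac{3\gamma}4\Bigr).$$
The coefficient of $G_\ell$ is $1/84+1/2352>0$, and Lemma 3 gives $G_\ell\ge15/128$. Therefore
$$\frac{169}{168}G_r\ge\frac{15}{128}+\frac{2295}{6144}+\frac1{84}\Bigl(\frac{113}{128}+\frac9{16}\ln\frac43\Bigr)>0.503158.$$
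It follows that $G_r>0.50018$.

On the original instance, each of the $r$ steps makes at most $n$ marginal-gain queries and $n$ independence queries. ∎

### C.2 Proof of Theorem 2

Take $\ell=m=r/2$, so that $p=\gamma=1$. Lemma 9 gives $\Lambda_\ell\ge1-G_\ell-\Psi_\ell$. Apply Lemma 4 with $d=r/4$, so that $\lambda=1/2$:
$$G_r\ge G_\ell+\frac7{24}\Psi_\ell+\frac16(1-G_\ell-\Psi_\ell)
=\frac16+\frac56G_\ell+\frac18\Psi_\ell.$$
By Lemma 3, $\Psi_\ell\ge1-2G_\ell$ and $G_\ell\ge3/8$. Hence
$$G_r\ge\frac7{24}+\frac7{12}G_\ell\ge\frac7{24}+\frac7{32}=\frac{49}{96}.\qquad∎$$
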